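# A cubic law for Stewart's constant in alternating-current networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network of batteries and resistors with $n$ ungrounded nodes, the voltages exceed the battery voltages by at most a polynomial factor in $n$, however the resistances are scaled. This bound on Stewart's constant underlies Vavasis's stable algorithm for such networks. We ask what becomes of it when the resistances are replaced by complex impedances of arbitrary magnitude and phase at most $\theta$. Classical determinant inequalities allow an additional factor $\exp(O(\theta^2n))$. We show that for $0\le\theta\le\pi/4$ the true order of the exponent is $\theta^3n$: the largest value of Stewart's constant lies between $\frac n8\exp(\theta^3n/27)$ and $9n\exp(C\theta^3n)$, where $C$ is a large absolute constant. The upper bound comes from drawing the network in the complex plane and following the convex hull of a random sample of its points.

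## 1 Equilibrium systems with impedances

Vavasis [1992] studied the accurate computation of $\mathbf y$ in the equilibrium system

$$\begin{pmatrix} D&-A\\ A^T&0\end{pmatrix}\begin{pmatrix}\mathbf x\\ \mathbf y\end{pmatrix}=\begin{pmatrix}\mathbf b\\ \mathbf 0\end{pmatrix},\tag{1}$$

where $A$ is $m\times n$ of rank $n$ and $D$ is diagonal, positive, and very ill-conditioned. With $W=D^{-1}$, the solution is

$$\mathbf y=-(A^TWA)^{-1}A^TW\mathbf b.\tag{2}$$

His analysis starts from the theorem of Stewart [1989] and Todd [1990] that the matrix in (2) has a norm bound $\chi_A$ independent of $D$.

In an electrical network, $D$ holds the resistances, $\mathbf b$ the battery voltages, and $\mathbf y$ the node voltages. The matrix $A$ is then a *reduced node-arc incidence* (RNAI) matrix: the incidence matrix of a connected graph with $m$ arcs and $n+1$ nodes, with the column of the ground node removed. For these matrices Vavasis proves $\chi_A\le n^2$ in the $\infty$-norm. We use that norm throughout, and we allow parallel arcs.

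His proof compares the signs of currents and potential drops across a cut. Under alternating current these quantities are complex and have no signs. This paper asks how quickly the bound deteriorates as phases are introduced. We make one assumption on $D$.

**A1.** *Matrix $D$ is diagonal, and its diagonal entries are nonzero complex numbers with arguments in $[-\theta,\theta]$, where $\theta<\pi/2$.*

The *admittances* $w_e=1/d_{ee}$ lie in the same sector. Hence $A^TWA$ has a positive definite Hermitian part and is nonsingular. Since (2) is unchanged when $D$ is multiplied by a complex scalar, only the spread of the phases matters. The value $\theta=\pi/4$ covers networks of resistors and capacitors. Small values describe resistors with slight parasitic reactance, or lines with nearly equal ratios of reactance to resistance. Define

$$\chi_A(\theta)=\sup\{\|(A^TWA)^{-1}A^TW\| : D\text{ satisfies A1}\},$$

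so that $\chi_A(0)=\chi_A$.

We also use a simpler quantity. A **two-terminal network** has two terminals, held at potentials 0 and 1, and some free nodes, each joined to a terminal by a path. The potentials $z_v$ satisfy

$$\sum_{e=\{u,v\}}w_e(z_v-z_u)=0\qquad\text{at every free node }v.\tag{3}$$

The **gain** of the network is $\max_v|z_v|$, taken over all nodes. Let $\Gamma(n,\theta)$ be the supremum of the gain over networks that have at most $n$ free nodes and satisfy A1. The maximum principle says that $\Gamma(n,0)=1$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $0\le\theta\le\pi/4$,*

(a) $\quad\frac14\exp(\theta^3n/9)\le\Gamma(n,\theta)\le\exp(C\theta^3n)$, *and*

(b) $\quad\frac n8\exp(\theta^3n/27)\le\sup_A\chi_A(\theta)\le9n\exp(C\theta^3n)$,

*where the supremum is over RNAI matrices with $n$ columns.*

Thus the number of nodes needed to double a voltage has order $\theta^{-3}$. Stewart's constant keeps its worst-case direct-current order, which is $n$, exactly as long as $\theta=O(n^{-1/3})$. The theorem determines the order of the exponent but not its constant. Our proof gives $C=3\cdot10^9$, and we have not tried to reduce this.

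It has long been known that passive networks of resistors and capacitors can have gain greater than one; see Epstein [1951] and Fialkow and Gerst [1952]. Howle and Vavasis [2005] give an iterative method for networks with complex admittances of very different sizes, and Muranova and Schippa [2020] bound the eigenvalues of complex Laplacians. Forsgren and Sporre [2001] extend Stewart's theorem in another direction, to certain real nondiagonal weights. We do not know of earlier work on the sharp joint dependence on $n$ and $\theta$. The best upper bound we can extract from known results has exponent of order $\theta^2n$.

In Section 2 we derive that bound and show that it cannot be improved for general complex $A$. Section 3 reduces (b) to (a), and Section 4 gives the lower bound. The main contribution is the upper bound in Section 5. Section 6 draws consequences for numerical stability and for network synthesis.

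## 2 The determinant bound

In this section $A$ may be any complex matrix of full column rank, with $A^*$ in place of $A^T$. The following estimate combines two classical tools, and we claim no novelty for it.

**Theorem 2.** *For $0\le\theta<\pi/2$, we have $\chi_A(\theta)\le\chi_A\sec^n\theta$ and $\Gamma(n,\theta)\le\sec^n\theta$.*

**Proof.** For each set $B$ of $n$ independent rows, let $\mathbf y_B=-A_B^{-1}\mathbf b_B$ and $w_B=\prod_{e\in B}w_e$. Cramer's rule and the Cauchy–Binet formula give

$$\mathbf y=\sum_B\frac{w_B|\det A_B|^2}{\det(A^*WA)}\,\mathbf y_B;\tag{4}$$

see Ben-Tal and Teboulle [1990] for positive weights. Each $\mathbf y_B$ is a limit of solutions with positive weights, so $\|\mathbf y_B\|\le\chi_A\|\mathbf b\|$.

The inequality of Ostrowski and Taussky [1951] says that $|\det(P+iQ)|\ge\det P$ when $P,Q$ are Hermitian and $P$ is positive definite. Therefore

$$\sum_B|w_B||\det A_B|^2=\det(A^*|W|A)\le\sec^n\theta\,\det(A^*(\operatorname{Re}W)A)\le\sec^n\theta\,|\det(A^*WA)|.$$

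This proves the first bound.

A two-terminal network becomes an instance of (1) if we merge the terminals into the ground node and put their potentials into $\mathbf b$. Each $\mathbf y_B$ then assigns to every free node the potential of a terminal. Hence $\|\mathbf y_B\|\le1$, and the second bound follows. ∎

For complex $A$ the rate $\sec\theta$ is attained. Let $\theta>0$, and let the rows of $A$ be the linear forms $y_1$ and $y_{k+1}-e^{\pm i\theta}y_k$ for $1\le k<n$. This is a chain of nodes linked by pairs of phase shifters.

Each connected component of a basis contains either the row $y_1$ or both rows of one link. For $\|\mathbf b\|\le1$, this bounds one unknown in the component by $1/\sin\theta$, and each further link changes the modulus by at most 1. By (4), $\chi_A\le n+1/\sin\theta$.

Now give the first row weight 1 and the rows of link $k$ weights $\delta^ke^{\mp i\theta}$. Let $\mathbf b=(-1,0,\dots,0)^T$. As $\delta\to0$ the equations become $y_1=1$ and $y_{k+1}=y_k\sec\theta$. Thus $\chi_A(\theta)\ge\sec^{n-1}\theta$.

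A proof of Theorem 1 must therefore use some property of ordinary networks that this chain lacks. In terms of (4), it must detect exponentially large cancellation among the spanning trees.

## 3 Reduction to two terminals

We first show that the number of arcs can be taken proportional to the number of nodes.

**Lemma 1.** *Let $A$ be an RNAI matrix, let $D$ satisfy A1, and fix $\mathbf b$. One can delete all but at most $3n$ arcs, and multiply the remaining admittances by positive numbers, so that the graph stays connected and $\mathbf y$ is unchanged.*

**Proof.** The equation $A^TW(A\mathbf y+\mathbf b)=\mathbf 0$ has the form $\sum_e\mathbf g_e=\mathbf 0$, with one vector $\mathbf g_e\in\mathbb C^n=\mathbb R^{2n}$ for each arc. Keep the arcs of one spanning tree unchanged. By Carathéodory's theorem for cones, the sum of the other vectors is a positive combination of at most $2n$ of them. Use its coefficients as the multipliers. ∎

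By merging the terminals, we can apply the lemma to two-terminal networks as well.

Our constructions use the following operation, which we call **stacking**. Arrange the free nodes in layers $1,2,\dots$, after the terminals. Multiply by $\delta^k$ the admittance of each arc whose later endpoint is in layer $k$. Assume that these arcs join every node of layer $k$ by a path to an earlier node.

Divide the equations of layer $k$ by $\delta^k$ and let $\delta\to0$. The limiting system is block triangular with nonsingular diagonal blocks. Hence the potentials converge to those obtained by solving one layer at a time, with the earlier layers held fixed.

**Lemma 2.** *For $0\le\theta<\pi/2$,*

$$\Gamma(n_1+n_2,\theta)\ge\Gamma(n_1,\theta)\,\Gamma(n_2,\theta),\tag{5}$$

*and, with the supremum taken over RNAI matrices with $n$ columns,*

$$\lceil n/2\rceil\,\Gamma(\lfloor n/2\rfloor,\theta)\le\sup_A\chi_A(\theta)\le6n\sec\theta\;\Gamma(n,\theta).\tag{6}$$

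**Proof.** For (5), stack one network on another. The second network uses as its terminals the terminal 0 of the first and a node at which the first attains its gain.

For the left side of (6), begin with a path of $\lceil n/2\rceil$ unit batteries leading away from ground. Stack a two-terminal network between the ends of this path, and add pendant nodes if necessary to bring the count to $n$.

For the right side, first let $\mathbf b$ be the unit vector of an arc $f$ with endpoints $p,q$, and put $r=(A\mathbf y)_f$. The equation $\mathbf y^*A^TW(A\mathbf y+\mathbf b)=0$ reads

$$\sum_ew_e|(A\mathbf y)_e|^2=-w_f\bar r.$$

Taking real parts gives $|w_f||r|^2\cos\theta\le|w_f||r|$, so $|r|\le\sec\theta$.

Equation (3) holds at every node other than $p,q$. This includes ground, because the net currents at all nodes sum to zero. Regarding $p,q$ as terminals, we get $|y_v-y_p|\le|r|\,\Gamma(n,\theta)$ for every node $v$. Since ground has potential zero, $\|\mathbf y\|\le2\sec\theta\,\Gamma(n,\theta)$.

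For general $\mathbf b$, apply Lemma 1 and then add the contributions of the at most $3n$ remaining batteries. ∎

Part (b) of Theorem 1 follows from part (a) and (6), because $6\sec\theta\le9$ and $\lfloor n/2\rfloor\ge n/3$ for $n\ge2$. For $n=1$, the left side of (6) equals 1, which suffices. It remains to prove (a), and we may assume $\theta>0$.

## 4 Networks with large gain

The construction is a many-phase version of the polyphase filter of Gingell [1973]. Let $N$ be even and put $\beta=\pi/N$. Each layer has $N$ nodes, indexed by $j$ modulo $N$. In layer 0, node $j$ stands for terminal 1 if $0\le j<N/2$, and for terminal 0 otherwise.

Join node $j$ of layer $k$ to nodes $j$ and $j+1$ of layer $k-1$, with admittances $e^{i\theta}$ and $e^{-i\theta}$ respectively. Stack the layers. The limiting potentials satisfy

$$z^{(k)}_j=\frac{e^{i\theta}z^{(k-1)}_j+e^{-i\theta}z^{(k-1)}_{j+1}}{2\cos\theta}.$$

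Consider the Fourier coefficient $\frac1N\sum_jz_j^{(k)}e^{-2i\beta j}$. In layer 0 its modulus is $1/(N\sin\beta)\ge1/\pi$. Each layer multiplies this modulus by

$$\lambda=\frac{\cos(\beta-\theta)}{\cos\theta}.$$

Some potential is at least as large as the Fourier coefficient, so

$$\Gamma(n,\theta)\ge\lambda^{\lfloor n/N\rfloor}/\pi.\tag{7}$$

For $\theta\le\pi/4$, take $N$ to be the largest even integer not exceeding $\pi/\theta$. Then $N\ge4$ and $\theta\le\beta\le3\theta/2$, so

$$\log\lambda=\int_{\beta-\theta}^{\theta}\tan t\,dt\ge3\theta^2/8.$$

Since $\lfloor n/N\rfloor\ge n\theta/\pi-1$, we obtain

$$\Gamma(n,\theta)\ge\frac{e^{-3\theta^2/8}}{\pi}\exp\Big(\frac{3\theta^3n}{8\pi}\Big)\ge\frac14\exp(\theta^3n/9).$$

This is the lower bound in Theorem 1(a).

**Remarks.**

1. By (5) and Theorem 2, the growth rate $g(\theta)=\lim_n n^{-1}\log\Gamma(n,\theta)$ exists. Choosing $\beta\sim4\theta/3$ in (7) gives $\liminf_{\theta\to0}g(\theta)/\theta^3\ge16/(27\pi)$.

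2. For $\pi/4\le\theta<\pi/2$, the choice $N=4$ gives $\lambda^2\ge\sec\theta$. Hence $\frac18\log\sec\theta\le g(\theta)\le\log\sec\theta$. In this range the determinant bound already has the right order.

## 5 The upper bound

In the construction above, about $1/\theta$ nodes go once around the origin in order to increase the radius by a factor of about $1+\theta^2/2$. We must show that no network does substantially better. A general network has no layers, and all its potentials depend on one another. We supply an order by random sampling.

If $1/100\le\theta\le\pi/4$, then $\log\sec\theta\le\theta^2\le100\theta^3$, and Theorem 2 suffices. Assume from now on that $0<\theta\le1/100$. Fix a two-terminal network with at most $n$ free nodes and gain $R\ge4$. By Lemma 1 we may assume that it has at most $3n$ arcs.

### 5.1 The power measure

Draw each node $v$ at the point $z_v$ of the complex plane, and draw each arc as a straight segment. Ignore segments of length zero. For an arc $e=(u,v)$, write

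$$z_v-z_u=\ell_ee^{i\psi_e},\qquad w_e=|w_e|e^{i\alpha_e},\qquad\gamma_e=\psi_e+\alpha_e/2,$$

where $|\alpha_e|\le\theta$.

Let $\mu$ be the measure that spreads the mass $|w_e|\ell_e^2$, the apparent power of arc $e$, uniformly along its segment. Formally $\mu$ lives on the disjoint union of the segments, so each point belongs to a definite arc and has definite values of $\alpha$ and $\gamma$. For a plane set $H$, we write $\mu(H)$ for the mass located in $H$. A node of modulus $R$ is joined to a terminal, so some segment has an endpoint of modulus $R$.

Let $p_\omega(z)=\operatorname{Re}(e^{-i\omega}z)$ be the coordinate of $z$ in direction $\omega$. The next lemma takes the place of the sign argument for cuts.

**Lemma 3.** *Let $H$ be the half-plane $\{p_\omega>s\}$ or $\{p_\omega\ge s\}$, where $s\ge1$. Then*

$$\int_H\cos^2(\gamma-\omega)\,d\mu\le\frac{\theta^2}{4}\mu(H).\tag{8}$$

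*If $H'$ is another such half-plane, with direction $\omega'=\omega\pm\eta$ and $0<\eta\le\pi/2$, then*

$$(1-\cos\eta)\,\mu(H\cap H')\le\frac{\theta^2}{4}\big(\mu(H)+\mu(H')\big).\tag{9}$$

**Proof.** The real function $\phi(z)=\max(p_\omega(z)-s,0)$ vanishes at both terminals. Multiply (3) by $\phi(z_v)$ and sum over $v$ to obtain

$$\sum_{e=(u,v)}w_e(z_v-z_u)\big(\phi(z_v)-\phi(z_u)\big)=0.$$

If $t_e$ is the fraction of segment $e$ lying in $H$, then $\phi(z_v)-\phi(z_u)=t_e\ell_e\cos(\psi_e-\omega)$. Applying $p_\omega$ to the sum gives

$$\sum_et_e|w_e|\ell_e^2\cos(\psi_e+\alpha_e-\omega)\cos(\psi_e-\omega)=0.$$

The product of the cosines equals $\cos^2(\gamma_e-\omega)-\sin^2(\alpha_e/2)$. Hence the left side of (8) equals $\int_H\sin^2(\alpha/2)\,d\mu$, and (8) follows.

For (9), add the inequalities (8) for $H$ and $H'$, and on $H\cap H'$ use

$$\cos^2(\gamma-\omega)+\cos^2(\gamma-\omega')=1+\cos(2\gamma-\omega-\omega')\cos\eta\ge1-\cos\eta.\qquad∎$$

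Inequality (8) says that most of the power in $H$ lies on segments almost parallel to its boundary. A segment cannot be almost parallel to two quite different lines, and this is the content of (9).

### 5.2 A random convex hull

Let $X_1,X_2,\dots$ be independent samples from $\mu$, normalized to have total mass one. Let $K_0$ be the closed unit disk, and let $K_j$ be the convex hull of $K_0$ and $X_1,\dots,X_j$. Building a hull in random order is a familiar device in computational geometry; see Clarkson and Shor [1989].

Set $\eta=40\theta$, so that $\eta\le0.4$. Consider a pair $(\omega,s)$ with $s\ge1$ for which the open half-plane $H=\{p_\omega>s\}$ has positive mass. Let $J$ be the first index with $X_J\in H$, and write $X=X_J$. Let $e$ be the arc of $X$, and let $h_e(\omega)$ be the maximum of $p_\omega$ on that arc.

We call $(\omega,s)$ **regular** if the following three conditions hold.

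**R1.** $|\cos(\gamma_e-\omega)|\le3\theta$.

**R2.** $p_\omega(X)-s\ge(h_e(\omega)-s)/20$.

**R3.** For each sign, there is a point $q_\pm\in K_{J-1}$ with $p_{\omega\pm\eta}(q_\pm)\ge p_{\omega\pm\eta}(X)$.

Condition R3 says that the new point $X$ makes only a very blunt corner on the hull.

**Lemma 4.** *Each fixed pair $(\omega,s)$ with $s\ge1$ and $\mu(H)>0$ is regular with probability at least $5/6$.*

**Proof.** The point $X$ has the distribution of $\mu$ conditioned on $H$, and it is independent of $(J,X_1,\dots,X_{J-1})$.

By (8) and Markov's inequality, R1 fails with probability at most $1/36$.

Given the arc $e$, the number $p_\omega(X)$ is uniform on a possibly degenerate interval $[a,h_e(\omega)]$ with $a\ge s$. Hence R2 fails with probability at most $1/20$.

For R3, fix one of the two directions $\omega'=\omega\pm\eta$. For a point $x$, let $H'_x=\{p_{\omega'}\ge p_{\omega'}(x)\}$, and define

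$$S=\{x\in H:\ p_{\omega'}(x)>1,\ \ \mu(H'_x)\le49\mu(H)\}.$$

If $S$ is nonempty, the nested union $H'=\bigcup_{x\in S}H'_x$ is a half-plane of the kind allowed in Lemma 3, and $\mu(H')\le49\mu(H)$. We have $S\subset H\cap H'$ and $1-\cos\eta\ge0.49\eta^2$, so (9) gives

$$\Pr(X\in S)\le\frac{50\,\theta^2}{4\cdot0.49\cdot1600\,\theta^2}<\frac1{60}.$$

Now condition on $X=x\notin S$. If $p_{\omega'}(x)\le1$, the point required by R3 can be found in $K_0$. Otherwise $\mu(H'_x)>49\mu(H)$. In that case, failure requires that no sample before $X_J$ lie in $H'_x$. This event has probability

$$\frac{\mu(H)}{\mu(H\cup H'_x)}<\frac1{49}.$$

The total probability of failure is therefore at most

$$\frac1{36}+\frac1{20}+2\Big(\frac1{60}+\frac1{49}\Big)<\frac16.\qquad∎$$

Call a regular pair **good** if, in addition, $K_{J-1}$ lies in the disk $|z|\le2s$. Let $G$ be the random set of good pairs with $0\le\omega<2\pi$ and $1\le s<R/2$. We measure it by

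$$\nu(G)=\iint_Gd\omega\,\frac{ds}{s}.$$

We claim that

$$\mathbb E\,\nu(G)\ge\log(R/2).\tag{10}$$

To see this, fix $s\in[1,R/2)$. Almost surely some sample has modulus greater than $2s$. Let $X_L$ be the first such sample. For every $\omega$ within $\pi/3$ of $\arg X_L$, we have $p_\omega(X_L)>s$. For these $\omega$, the half-plane $H$ has positive mass and $J\le L$, so $K_{J-1}$ lies in $|z|\le2s$.

These directions have measure $2\pi/3$. By Lemma 4, the set of all directions for which $\mu(H)>0$ but $(\omega,s)$ is not regular has expected measure at most $2\pi/6$. So the good directions have expected measure at least $\pi/3>1$. Integrating against $ds/s$ proves (10).

### 5.3 The area added by one arc

We now bound $\nu(G)$ from above for every outcome of the sampling. Assign to each arc the area that its samples add to the hull, measured in a scale-invariant way:

$$a_e=\sum_{j:\ X_j\text{ on }e}\ \int_{K_j\setminus K_{j-1}}\frac{d\,\mathrm{area}(z)}{|z|^2}.$$

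The sets $K_j\setminus K_{j-1}$ are disjoint and lie in the annulus $1\le|z|\le R$. Hence

$$\sum_ea_e\le2\pi\log R.\tag{11}$$

**Lemma 5.** *If $(\omega,s)$ is good and its point $X$ lies on arc $e$, then*

$$0<\log h_e(\omega)-\log s\le400\sqrt{\theta a_e}.$$

**Proof.** Rotate the plane so that $\omega=0$, and put $d=\operatorname{Re}X-s>0$. The set $K_{J-1}$ lies in $\{\operatorname{Re}z\le s\}$. Write $q_\pm-X=-\xi_\pm+i\tau_\pm$. Then $\xi_\pm\ge d$, and R3 says that

$$\tau_+\ge\xi_+\cot\eta,\qquad\tau_-\le-\xi_-\cot\eta.\tag{12}$$

The segments from $X$ to $q_+$ and $q_-$ therefore cross the line $\operatorname{Re}z=s$ at points at least $2d\cot\eta$ apart. These two points and $X$ span a triangle of area at least $d^2\cot\eta$. Its interior lies in $K_J\setminus K_{J-1}$.

By (12), the angle $q_+Xq_-$ is at least $\pi-2\eta>\pi/2$. So $X$ lies in the disk with diameter $q_+q_-$. Since $|q_\pm|\le2s$, the parallelogram law gives

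$$|X|\le\frac{|q_++q_-|+|q_+-q_-|}{2}\le\sqrt{|q_+|^2+|q_-|^2}<3s.$$

Thus $K_J$ lies in $|z|\le3s$, and $a_e\ge d^2\cot\eta/(9s^2)$. Using R2 and $\tan\eta\le43\theta$, we conclude that

$$0<\log\frac{h_e(\omega)}s\le\frac{h_e(\omega)-s}{s}\le\frac{20d}{s}\le60\sqrt{a_e\tan\eta}\le400\sqrt{\theta a_e}.\qquad∎$$

We can now finish the proof of Theorem 1. Consider the good pairs whose point $X$ lies on a given arc $e$. By R1, their directions $\omega$ lie in a set of measure $4\arcsin3\theta\le13\theta$. For each such direction, Lemma 5 confines $\log s$ to an interval of length $400\sqrt{\theta a_e}$.

Summing over at most $3n$ arcs, and using the Cauchy–Schwarz inequality and (11), we obtain

$$\nu(G)\le5200\,\theta^{3/2}\sum_e\sqrt{a_e}\le5200\,\theta^{3/2}\sqrt{6\pi n\log R}.$$

Compare this with (10). Since $R\ge4$, we have $\log(R/2)\ge\frac12\log R$, and so

$$\log R\le24\pi\cdot5200^2\,\theta^3n\le C\theta^3n,\qquad C=3\cdot10^9.$$

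This shows that $\Gamma(n,\theta)\le\max\{4,\exp(C\theta^3n)\}$ for all $n$. Finally, (5) gives

$$\Gamma(n,\theta)\le\Gamma(kn,\theta)^{1/k}\le\max\{4^{1/k},\exp(C\theta^3n)\}$$

for every $k$. Letting $k\to\infty$ proves the upper bound in (a), and completes the proof of Theorem 1. ∎

## 6 Two consequences

### 6.1 Stability of the hybrid algorithm

Vavasis's nullspace-scaled hybrid (NSH) method carries over to impedances if the arcs are sorted by modulus. Choose a minimum spanning tree for the weights $|d_{ee}|$, and let $Z$ be its matrix of fundamental cycles. Obtain $V$ from $DZ$ by dividing the column of each nontree arc $f$ by $d_{ff}$. Then solve

$$M\begin{pmatrix}\mathbf y\\ \mathbf q\end{pmatrix}=-\mathbf b,\qquad M=[A,V].\tag{13}$$

Since $A^TWV=0$, the vector $\mathbf y$ is the one in (2). The analysis below is his, with the new bound inserted.

**Theorem 3.** *Let $A$ be an $m\times n$ RNAI matrix, let $D$ satisfy A1 with $\theta\le\pi/4$, and put $\chi=9n\exp(C\theta^3n)$. Suppose that the computed $(\hat{\mathbf y},\hat{\mathbf q})$ solves (13) exactly after $M$ and $\mathbf b$ are perturbed by relative amounts at most $\epsilon$ in norm, where $6(m+2)\chi\epsilon\le1$. Then*

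$$\|\hat{\mathbf y}-\mathbf y\|\le36(m+2)\chi^2\epsilon\,\|\mathbf b\|.$$

**Proof.** Every tree arc $e$ on the fundamental cycle of $f$ has $|d_{ee}|\le|d_{ff}|$. Hence the entries of $V$ have modulus at most 1, and $\|M\|\le m+2$.

For any right-hand side, Theorem 1 gives $\|\mathbf y\|\le\chi\|\mathbf b\|$. The nontree rows of $V$ form an identity matrix, so

$$\|\mathbf q\|\le\|V\mathbf q\|=\|\mathbf b+A\mathbf y\|\le3\chi\|\mathbf b\|.$$

Thus $\|M^{-1}\|\le3\chi$ and $\epsilon\|M\|\|M^{-1}\|\le1/2$. The usual perturbation estimate bounds the error by $2\epsilon\|M^{-1}\|(1+\|M\|\|M^{-1}\|)\|\mathbf b\|$, which gives the result. ∎

Measured against $\|\mathbf b\|$, the method therefore loses $O(\theta^3n+\log(m+2))$ bits, whatever the magnitudes of the impedances. In the worst case a term of order $\theta^3n$ is unavoidable. Indeed, replacing $\mathbf b$ by $(1+\epsilon)\mathbf b$ changes $\mathbf y$ by $\epsilon\|\mathbf y\|$, and the lower bound in Theorem 1(b) applies.

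### 6.2 The size of RC networks

An *RC network* is a two-terminal network with admittances $g_e+\zeta c_e$, where $g_e,c_e\ge0$ are not both zero and $\zeta$ is the complex frequency. Its *transfer function* is the potential of a chosen node, as a function on $\operatorname{Re}\zeta>0$.

By (4), a network with $n$ free nodes has a transfer function $\sum a_j\zeta^j/\sum b_j\zeta^j$ of degree at most $n$, with $0\le a_j\le b_j$. These are the coefficient conditions of Fialkow and Gerst [1952]. The function

$$F_N(\zeta)=(1+\zeta)^{-k}\sum_{j=0}^k\binom kj\cos^2\Big(\frac{\pi j}N\Big)\zeta^j,\qquad k=N^2,$$

satisfies them with degree $k$. Nevertheless it needs on the order of $k^{3/2}$ nodes.

**Theorem 4.** *For $N\ge5$, the least $n$ for which $F_N$ is a pointwise limit of transfer functions of RC networks with at most $n$ free nodes is $\Theta(N^3)$.*

**Proof.** Put $\beta=\pi/N$. Begin with $N$ resistive dividers having potentials $\cos^2\beta j$, for $j$ modulo $N$. Stack $k$ layers on them as in Section 4, but with admittances $1$ and $\zeta$. Each layer replaces $z_j$ by $(z_j+\zeta z_{j+1})/(1+\zeta)$. Node 0 of the last layer therefore has limiting potential $F_N(\zeta)$, and we have used $N(N^2+1)$ free nodes.

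For the lower bound, write

$$F_N(\zeta)=\frac12+\frac14\Big(\frac{1+\zeta e^{2i\beta}}{1+\zeta}\Big)^k+\frac14\Big(\frac{1+\zeta e^{-2i\beta}}{1+\zeta}\Big)^k.$$

At $\zeta=e^{2i\beta}$, the first power has modulus at most 1. The second has modulus $\sec^k\beta\ge e^{\pi^2/2}>100$. Hence $|F_N(e^{2i\beta})|>2$.

At this frequency, the admittances of any RC network satisfy A1 with $\theta=\beta$ after multiplication by $e^{-i\beta}$. Theorem 1(a) gives $C\beta^3n\ge\log2$. ∎

## 7 Open questions

1. Does $\chi_A(\theta)\le C\chi_A\exp(C\theta^3n)$ hold for every *real* matrix $A$ of full column rank, when $\theta\le\pi/4$? Section 2 shows that it fails for complex $A$. Our proof uses the truncated potentials $\max(p_\omega-s,0)$, which have no obvious analogue outside networks.

2. Does $g(\theta)/\theta^3$ have a limit as $\theta\to0$, and is the limit $16/(27\pi)$? Even a moderate value of $C$ would be useful. With the present value, Theorem 2 is numerically the better bound unless $\theta$ is extremely small.

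3. What is $g(\pi/4)$, the best gain per node for networks of resistors and capacitors?

4. Theorem 1 concerns the worst graph. Which graphs have $\chi_A(\theta)$ polynomial in $n$ for a fixed small $\theta$? The networks of Section 4 have layers of width about $1/\theta$. Is a treewidth that grows as $\theta\to0$ necessary for exponential gain?
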